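# A short complexity proof for the Dikin-type affine scaling algorithm over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Mohammad-Nezhad and Terlaky analyzed the primal-dual Dikin-type algorithm on a symmetric cone of order $r$, with steplength $1/(\tau\sqrt r)$ and a strictly feasible start of proximity at most $\tau$. Their theorem gives an $\mathcal O(\tau rL)$ iteration bound and asserts that the proximity is still at most $\tau$ at termination. We give a short proof from the basic properties of Euclidean Jordan algebras. It yields their iteration bound and strict feasibility for every $\tau>1$, and their proximity bound for every $\tau\ge 4/3$. The last restriction cannot be removed: for each $1<\tau<4/3$, the proximity bound stated in their preprint fails on a linear optimization problem. In that range we prove an explicit bound smaller than $2$.

**Keywords** Dikin step · affine scaling · symmetric cone · Lyapunov's theorem · iteration complexity

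**Mathematics Subject Classification** 90C51 · 90C25

## 1 Introduction

Symmetric conic optimization (SCO) treats linear optimization (LO), second-order conic optimization and semidefinite optimization (SDO) in one framework. Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. We write $x\preceq s$ if $s-x\in\mathcal K$, and $x\prec s$ if $s-x$ is in the interior of $\mathcal K$. For a surjective linear map $A:\mathcal J\to\mathbb R^m$ with adjoint $A^T$, consider the pair

$$
(P)\quad \min\{\langle c,x\rangle: Ax=b,\ x\succeq0\},\qquad
(D)\quad \max\{b^Ty: A^Ty+s=c,\ s\succeq0\}.
$$

Primal-dual interior point methods for these problems go back to Nesterov and Todd [10]. Their Jordan algebraic analysis was developed by Faybusovich [2], Sturm [12], and Schmieta and Alizadeh [11]. Jansen, Roos and Terlaky [5] introduced the primal-dual Dikin-type direction for LO, and de Klerk, Roos and Terlaky [7] carried it over to SDO.

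Mohammad-Nezhad and Terlaky [8] extended the method to SCO. Their Theorem 1 concerns a parameter $\tau>1$, the steplength $\alpha=1/(\tau\sqrt r)$, and a strictly feasible start with $\kappa(x^0\circ s^0)\le\tau$, where $\kappa$ is the ratio of the extreme eigenvalues. It asserts that a feasible solution with duality gap at most $\epsilon$ is reached within $\lceil\tau rL\rceil$ iterations, where $L=\log(\operatorname{tr}(x^0\circ s^0)/\epsilon)$. It also asserts that the scaled point $v$ of this solution satisfies $\kappa(v^2)\le\tau$.

**The last assertion is false for $1<\tau<4/3$, so the theorem cannot be proved exactly as stated.** We prove it unchanged for $\tau\ge4/3$, and give a counterexample for each remaining $\tau$. For those $\tau$ we still obtain feasibility and the same iteration bound, for the same algorithm and steplength, with $\kappa(v^2)<2$. Our comments refer to the September 2015 preprint of [8]; we have not compared it with the journal version.

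The proof in [8] consists of four lemmas, which draw on five technical lemmas quoted from [4, 11]. It uses a continuity argument for feasibility, the explicit formula for the scaling point, and similarity relations between quadratic representations. We need none of these. One inner product identity gives both feasibility and the passage between scalings (Lemma 1). One application of the Cauchy–Schwarz inequality then controls both proximity and the duality gap (Lemma 2). Only the standard facts in Appendix A are quoted.

Several ingredients are known. The middle step of Lemma 1 is Lyapunov's theorem for Jordan algebras, see [3, 12]. The resulting eigenvalue comparison is essentially [11, Lemma 30], and a related positivity test is [4, Lemma 2.15]. We prove what we use of these. Writing $d_x\circ d_s$ as a difference of squares is a standard device, see [4, 9], and the gap estimate is that of [8]. Steplength bounds that shrink with the neighborhood occur, as we recall, in [6] for linear complementarity problems. Our contribution is the short argument, the steplength condition of Lemma 2, and the exact threshold $4/3$.

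Sections 2 and 3 recall the scaling and the algorithm. Section 4 contains the whole proof, and Section 5 gives the counterexamples.

## 2 The central path and scaling for SCO

A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s\succ0$. The central path consists of the strictly feasible triples for which $x\circ s$ is a multiple of $e$.

Let $P(\cdot)$ denote the quadratic representation. For $x,s\succ0$, the Nesterov–Todd scaling point is the unique $w\succ0$ with $P(w)s=x$. The *scaled point* of $(x,s)$ is

$$
v=P(w)^{-1/2}x=P(w)^{1/2}s\succ0 .
$$

Since $P(w)$ is self-adjoint, the duality gap is $\operatorname{tr}(x\circ s)=\operatorname{tr}(v^2)$.

## 3 Dikin-type algorithm for SCO

### 3.1 The search directions

With $\bar A=AP(w)^{1/2}$, the Dikin-type directions of [8] solve

$$
\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=-\frac{v^3}{\|v^2\|_F}. \tag{1}
$$

Thus $d_x$ and $d_s$ are the components of $-v^3/\|v^2\|_F$ in the kernel of $\bar A$ and in its orthogonal complement. In particular, they exist, are unique, and satisfy $\langle d_x,d_s\rangle=0$. A step of length $\alpha$ gives

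$$
x^\alpha=P(w)^{1/2}(v+\alpha d_x),\qquad y^\alpha=y+\alpha\Delta y,\qquad s^\alpha=P(w)^{-1/2}(v+\alpha d_s). \tag{2}
$$

By (1), this step preserves the linear constraints of $(P)$ and $(D)$.

### 3.2 Proximity to the central path

For $z\succ0$ put $\kappa(z)=\lambda_{\max}(z)/\lambda_{\min}(z)$. A bound on $\kappa(z)$ is always understood to include $z\succ 0$. The proximity of a strictly feasible solution is $\kappa(v^2)$.

### 3.3 The algorithm

> **Algorithm 1** (Dikin-type algorithm [8])
>
> **Input:** $\tau>1$, $\epsilon>0$, and a strictly feasible $(x^0,y^0,s^0)$ with $\kappa(x^0\circ s^0)\le\tau$.
>
> Set $\alpha:=1/(\tau\sqrt r)$ and $(x,y,s):=(x^0,y^0,s^0)$.
>
> **repeat** solve (1) and replace $(x,y,s)$ by the triple (2)
>
> **until** $\operatorname{tr}(x\circ s)\le\epsilon$.

We assume $\epsilon<\operatorname{tr}(x^0\circ s^0)$, since otherwise no step is needed.

## 4 Complexity analysis of the Dikin-type algorithm

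The first lemma reduces both feasibility and proximity to bounds on a Jordan product, computed in any scaling.

**Lemma 1** *Suppose that $\tilde x+\tilde s\succ0$ and $\tau_1e\preceq\tilde x\circ\tilde s\preceq\tau_2e$, where $\tau_1>0$. Let $g\succ0$, $x=P(g)\tilde x$ and $s=P(g)^{-1}\tilde s$. Then $x,s\succ0$, and their scaled point satisfies $\tau_1e\preceq v^2\preceq\tau_2e$.*

*Proof* Let $q$ be a member of a Jordan frame of an element $z$, with eigenvalue $\lambda=\langle z,q\rangle$. For every $p\in\mathcal J$,

$$
\langle z\circ p,q\rangle=\langle p,z\circ q\rangle=\lambda\langle p,q\rangle. \tag{3}
$$

First take $z=\tilde s$ and $p=\tilde x$. By (3), the numbers $\lambda=\langle\tilde s,q\rangle$ and $\langle\tilde x,q\rangle$ have a positive product. Their sum is positive too, so $\lambda>0$. Hence $\tilde s\succ0$.

Next take $p=\tilde s$, and let $z$ be either $\tilde x-\tau_1\tilde s^{-1}$ or $\tau_2\tilde s^{-1}-\tilde x$. Then $z\circ p\succeq0$ and $\langle p,q\rangle>0$, so (3) gives $\lambda\ge0$. Hence

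$$
0\prec\tau_1\tilde s^{-1}\preceq\tilde x\preceq\tau_2\tilde s^{-1}. \tag{4}
$$

By (A2), relation (4) is preserved when the two elements are mapped by $P(g)$ and $P(g)^{-1}$ respectively, for any $g\succ0$. One such scaling leads to $(x,s)$, so $x,s\succ0$. A second leads to $(v,v)$. Therefore $\tau_1v^{-1}\preceq v\preceq\tau_2v^{-1}$, which says that the eigenvalues of $v^2$ lie in $[\tau_1,\tau_2]$. □

The second lemma describes one Dikin step.

**Lemma 2** *Let $(x,y,s)$ be strictly feasible with $\kappa(v^2)\le\omega$. Let $0<\alpha<1$, and suppose that $\gamma=\alpha\sqrt r$ satisfies*

$$
\frac1\omega+\frac{\omega\gamma}{4}\le1. \tag{5}
$$

*Then the triple (2) is strictly feasible, its scaled point $v^\alpha$ satisfies $\kappa((v^\alpha)^2)\le\omega$, and*

$$
\operatorname{tr}(x^\alpha\circ s^\alpha)\le\Big(1-\frac{\alpha}{\sqrt r}\Big)\operatorname{tr}(x\circ s).
$$

*Proof* Put $\theta=\alpha/\|v^2\|_F$ and $u=\theta v^2$. Then $\|u\|_F=\alpha$, so the Cauchy–Schwarz inequality and (5) give

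$$
\operatorname{tr}(u)\le\gamma\le 4(\omega-1)/\omega^2\le1. \tag{6}
$$

Let $\tilde x=v+\alpha d_x$, $\tilde s=v+\alpha d_s$ and $h=\alpha\sqrt\theta\,(d_x-d_s)$. From (1) and the identity $4\,d_x\circ d_s=(d_x+d_s)^2-(d_x-d_s)^2$ we get

$$
z:=\theta\,\tilde x\circ\tilde s=u-u^2+\tfrac14(u^3-h^2),\qquad \operatorname{tr}(h^2)=\operatorname{tr}(u^3), \tag{7}
$$

where the second equation follows from $\langle d_x,d_s\rangle=0$. By (6), $\operatorname{tr}(z)=\operatorname{tr}(u)-\alpha^2\le(1-\alpha/\sqrt r)\operatorname{tr}(u)$. Division by $\theta$ gives the gap estimate.

Also by (6), $\tilde x+\tilde s=v\circ(2e-u)\succ0$. In view of Lemma 1 with $g=w^{1/2}$, it remains to show that $z\succ0$ and $\kappa(z)\le\omega$. If $r=1$, then $z=(\alpha-\alpha^2)e$ and this is clear. So let $r\ge2$.

Let $u_1,\dots,u_r$ be the eigenvalues of $u$, let $\beta$ be the largest, and put $\ell=\beta/\omega$. Then $\ell\le u_i\le\beta$, and

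$$
\ell-\ell^2\le u_i-u_i^2\le\beta-\beta^2. \tag{8}
$$

Indeed, $t\le t'$ and $t+t'\le1$ imply $t-t^2\le t'-t'^2$. By (6) we have $\ell+u_i\le1$, and $u_i+\beta\le1$ unless $u_i=\beta$.

Since $h^2\succeq0$, relations (7) and (8) give

$$
z\preceq Me,\qquad\text{where } M=\beta-\beta^2+\tfrac14\beta^3=\beta(1-\beta/2)^2>0 .
$$

Since $h^2\preceq\operatorname{tr}(h^2)e=\operatorname{tr}(u^3)e$, relations (7), (8), (6) and (5) give

$$
\begin{aligned}
\lambda_{\min}(z)&\ge\min_i\Big(u_i-u_i^2-\tfrac14\sum_{j\ne i}u_j^3\Big)
\ge\ell-\ell^2-\tfrac14\beta^2(\gamma-\ell)\\
&=\frac1\omega\Big[\beta-\Big(\frac1\omega+\frac{\omega\gamma}4\Big)\beta^2+\frac{\beta^3}4\Big]\ge\frac M\omega .
\end{aligned} \tag{9}
$$

Thus $(M/\omega)e\preceq z\preceq Me$, as required. □

**Theorem 1** *Let $\tau>1$ and $\alpha=1/(\tau\sqrt r)$. Let $(x^0,y^0,s^0)$ be strictly feasible with $\kappa(x^0\circ s^0)\le\tau$, and let $0<\epsilon<\operatorname{tr}(x^0\circ s^0)$. Then Algorithm 1 stops, with $\operatorname{tr}(x\circ s)\le\epsilon$, after at most*

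$$
\Big\lceil\tau r\log\frac{\operatorname{tr}(x^0\circ s^0)}{\epsilon}\Big\rceil
$$

*iterations. Every iterate is strictly feasible and satisfies $\kappa(v^2)\le\omega$, where*

$$
\omega=\tau\quad\text{if }\tau\ge\tfrac43,\qquad\qquad
\omega=\frac{2}{1+\sqrt{1-1/\tau}}\in\big(\tfrac43,2\big)\quad\text{if }1<\tau<\tfrac43 .
$$

*Proof* By Lemma 1 with $g=e$, the starting point has $\kappa(v^2)\le\tau\le\omega$. Here $\gamma=1/\tau$, so (5) reads $1/\omega+\omega/(4\tau)\le1$. For $\omega=\tau$ this is the inequality $\tau\ge4/3$, and for the second value of $\omega$ it holds with equality. By induction, Lemma 2 applies at every step. After $k$ steps the duality gap is at most $\exp(-k/(\tau r))\operatorname{tr}(x^0\circ s^0)$, which gives the iteration bound. □

*Remark 1* The bound $\kappa(v^2)\le\tau$ can be kept for every $\tau>1$ by changing the steplength. For $r\ge2$, Lemma 2 with $\omega=\tau$ allows $\alpha=4(\tau-1)/(\tau^2\sqrt r)$. The iteration bound then becomes $\lceil\tau^2rL/(4(\tau-1))\rceil$.

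## 5 Counterexamples for $\tau<4/3$

In this section $\mathcal K=\mathbb R^r_+$. Products are componentwise, and $v^2=x\circ s$.

**Example 1** Let $r=2$, $A=(2\ \ 1)$, $b=3$, $c=x^0=s^0=(1,1)$ and $y^0=0$. Take $\tau=11/10$ and $\epsilon=3/2$. Then $w=v=e$ and $\alpha(d_x+d_s)=-\frac5{11}(1,1)$. Hence $\alpha d_x=\frac1{11}(1,-2)$ and $\alpha d_s=-\frac3{11}(2,1)$, so

$$
x^\alpha=\tfrac1{11}(12,9),\qquad s^\alpha=\tfrac1{11}(5,8),\qquad x^\alpha\circ s^\alpha=\tfrac1{121}(60,72).
$$

The gap is $12/11<\epsilon$, and the algorithm stops with $\kappa(v^2)=6/5>\tau$.

The faulty step in [8] is in the proof of its Lemma 3. There $\kappa(z)\le\tau$ is inferred from bounds of the form $p\preceq z\preceq p'$ with $p'\prec\tau p$. This inference is valid when $p$ and $p'$ are multiples of $e$, but both contain the term $\alpha^2d_x\circ d_s$. It fails in general, as the choice $p=p'=z$ shows.

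The next result shows that the threshold in Theorem 1 is exact.

**Proposition 1** *Let $1<\tau<4/3$. For all sufficiently large $r$, there are an LO problem in $r$ variables, a strictly feasible start with $\kappa(x^0\circ s^0)=\tau$, and $\epsilon\in(0,\operatorname{tr}(x^0\circ s^0))$ for which the output of Algorithm 1 has $\kappa(v^2)>\tau$.*

*Proof* Let $u=(\ell,\beta,\dots,\beta)$, where $\ell=\beta/\tau$ and $\beta>0$ is chosen so that $\|u\|_F=\alpha=1/(\tau\sqrt r)$. Take $x^0=s^0=v=u^{1/2}$, so that $w=e$ and $\theta=1$. Define

$$
h=(\|v^3\|_F,0,\dots,0),\qquad p=\tfrac12(h-v^3),\qquad q=-\tfrac12(h+v^3).
$$

Then $p+q=-v^3$, $p-q=h$ and $\langle p,q\rangle=0$. Choose $A=q^T\neq 0$, $b=Ax^0$, $c=s^0$ and $y^0=0$. The solution of (1) is given by $\alpha d_x=p$ and $\alpha d_s=q$.

By (7), the first two components of $z=x^\alpha\circ s^\alpha$ are

$$
z_1=\ell-\ell^2-\tfrac14\beta^2(\operatorname{tr}(u)-\ell),\qquad z_2=\beta-\beta^2+\tfrac14\beta^3 .
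$$

Both are positive by Theorem 1. As in (9),

$$
z_2-\tau z_1=\beta^2\Big(\frac1\tau+\frac{\tau\operatorname{tr}(u)}4-1\Big),\qquad\text{where}\quad
\tau\operatorname{tr}(u)=\frac{r-1+\tau^{-1}}{\sqrt{r(r-1+\tau^{-2})}} .
$$

The last quotient tends to $1$ as $r\to\infty$, and $1/\tau>3/4$. Hence $z_2>\tau z_1$ for all large $r$. With $\epsilon=\operatorname{tr}(z)$, the algorithm stops at this iterate. □

## 6 Conclusions

Two elementary lemmas give the iteration bound of [8] and strict feasibility of the iterates, on every symmetric cone and for every $\tau>1$. With the default steplength, the bound $\kappa(v^2)\le\tau$ holds for all problems if and only if $\tau\ge4/3$. For smaller $\tau$ the proximity remains below $2$.

## Appendix A Euclidean Jordan algebras

These are all the facts that we quote. For (A1) and (A2) see [1, Chapters II and III]. Fact (A3), from [2, 10], is needed to define the algorithm.

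**(A1)** The product is commutative, and $\langle x\circ p,q\rangle=\langle p,x\circ q\rangle$. Each $z\in\mathcal J$ can be written as $z=\sum_{i=1}^r\lambda_iq_i$ for a Jordan frame $q_1,\dots,q_r$. The members of the frame satisfy $q_i^2=q_i$, $\operatorname{tr}(q_i)=1$, $q_i\circ q_j=0$ for $i\ne j$, and $\sum_iq_i=e$. Powers of $z$ act on the eigenvalues $\lambda_i$. Moreover, $\operatorname{tr}(z)=\sum_i\lambda_i$ and $\|z\|_F^2=\langle z,z\rangle=\sum_i\lambda_i^2$. We have $z\succeq0$ (respectively $z\succ0$) exactly when all $\lambda_i$ are nonnegative (respectively positive). The cone $\mathcal K$ is self-dual, so $\langle p,q_i\rangle\ge0$ for $p\succeq0$, with strict inequality for $p\succ0$.

**(A2)** The quadratic representation is $P(g)z=2g\circ(g\circ z)-g^2\circ z$. For $g\succ0$, it is self-adjoint and positive definite, and it maps $\mathcal K$ onto $\mathcal K$. Furthermore, $P(g)^{-1}=P(g^{-1})$, $P(g)^{1/2}=P(g^{1/2})$, and

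$$
\big(P(g)^{-1}z\big)^{-1}=P(g)z^{-1}\qquad\text{for all } z\succ0 .
$$

**(A3)** For $x,s\succ0$ there is exactly one $w\succ0$ with $P(w)s=x$.
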